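# What Channel-Weighted Federated Learning Learns in Rayleigh Fading Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In channel-weighted federated learning (CWA-FL), the server divides the sum of the received signals by a normalizer that contains the same fading gains as the signals. We ask which model this ratio learns. For local losses that differ by linear terms and for equal average gains, we prove that the mean update is a positive multiple of a strictly monotone operator. This operator defines a new multivariate median, which we call the fading median. CWA-FL converges almost surely to the corresponding model if the condition number is at most 2. The constant 2 is sharp, since above it a single device can capture the model. Equality of the average gains is also needed. An arbitrarily small imbalance can make the outcome random, and with unrestricted gains the mean update can approximate any vector field up to scale, even for mean estimation.**

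***Index Terms*—Federated learning, aggregation of gradients, Rayleigh fading, Weiszfeld algorithm, convergence analysis.**

## I. Introduction

In wireless federated learning (FL), devices send gradients to a parameter server (PS) over noisy fading links. The authors in [1] proposed CWA-FL, in which each device scales its gradient to full power and the PS divides the sum of the received signals by the sum of the effective gains. The weight of a device is then proportional to its channel gain divided by the norm of its gradient.

An $\mathcal O(1/T)$ rate to the global optimum was claimed in [1]. However, a constant in that bound must dominate the inverse learning rate in every round, so the heterogeneity term does not vanish. Example 1 below shows that the optimality gap need not vanish either. This leaves open what the scheme does learn.

The authors in [2] analyzed a similar ratio under i.i.d. fading. Their weights do not depend on the gradients, so the aggregate is unbiased by symmetry. Normalized gradients were studied in [3], assuming that every local gradient makes an acute angle with the global one. Without such an assumption, normalization can stall away from the optimum [4]. More generally, only positively affine aggregation rules preserve monotonicity for all convex losses [5]. Positive results are known for restricted classes, such as trimmed means of separable gradients [5] and clipping for generalized linear models [6].

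For mean estimation over a static noiseless channel, CWA-FL is a damped Weiszfeld iteration for the geometric median [7], which is also used for robust aggregation [8]. The analysis of that iteration, and of the stochastic gradient method in [9], rests on a convex objective. Under fading, the numerator and denominator are correlated and this objective is lost. To our knowledge, the limit of the randomly weighted iteration has not been identified.

In this paper, we identify the limit and determine when it is deterministic. Theorem 1 proves convergence to the fading median for condition numbers up to 2, and Theorem 2 shows that 2 cannot be increased. Theorems 3 and 4 show what fails with unequal gains. In particular, independent Rayleigh fading can turn the Weiszfeld descent method into one that circles forever.

## II. System Model

We consider $K\ge2$ devices whose goal is to minimize

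$$F(w)=\frac1K\sum_{k=1}^K F_k(w),\qquad w\in\mathbb R^d,\quad d\ge2. \tag{1}$$

The minimizers of $F$ and $F_k$ are $w^*$ and $w_k^*$. Devices compute full local gradients. Let $r_k=\|\nabla F_k(w)\|$ and $u_k=\nabla F_k(w)/r_k$.

The received amplitude of device $k$ in round $t$ is $a_kh_k^t$. The average gain $a_k>0$ accounts for transmit power and path loss. The $h_k^t$ are i.i.d. with Rayleigh density $he^{-h^2/2}$, so $\bar h:=\mathbb E[h]=\mathbb E[1/h]=\sqrt{\pi/2}$. The total receiver noise $n^t\sim\mathcal N(0,\sigma^2I)$, with $\sigma>0$, is independent across rounds and of the fading. The aggregate of [1] is

$$\hat g^t=H^t\Big(\sum_k a_kh_k^tu_k+n^t\Big),\qquad H^t=\Big(\sum_k\frac{a_kh_k^t}{r_k}\Big)^{-1}, \tag{2}$$

extended continuously by $\hat g^t=0$ if some $r_k=0$. The PS performs

$$w^{t+1}=w^t-\eta_t\hat g^t,\qquad \eta_t=\frac{\alpha}{t+t_0},\quad \alpha,t_0>0, \tag{3}$$

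which includes the learning rate analyzed in [1].

We assume that $w^0$ is not one of the $w_k^*$. Because of the noise, $w^t$ then has an everywhere positive density for $t\ge1$. Throughout, $C$ denotes a constant that may depend on the instance. Since $\mathbb E(h_1+h_2)^{-2}\le\mathbb E(4h_1h_2)^{-1}<\infty$, at any fixed $w$ one has

$$\mathbb E\|\hat g^t\|^2\le C\max_k r_k^2. \tag{4}$$

## III. The Fading Median and Convergence Analysis

### A. The mean update of CWA-FL

For $x\ge0$, define

$$\varphi(x)=\mathbb E e^{-xh},\qquad \psi(x)=-\frac{\varphi'(x)}{\varphi(x)},\qquad \chi(x)=x\psi(x). \tag{5}$$

Note that $\varphi(x)\le\min\{1,x^{-2}\}$, and that $\varphi(x/n)^n$ is nonincreasing in $n$ by Jensen's inequality.

Let $\nu$ be the probability law on $s>0$ with density proportional to $\prod_j\varphi(a_js/r_j)$. Writing $H=\int_0^\infty e^{-s/H}ds$, the mean update $f=\mathbb E\hat g^t$ becomes

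$$f=\mathbb E[H]\,G,\qquad G=\sum_k\omega_ku_k,\qquad \omega_k=a_k\,\mathbb E_\nu\,\psi(a_ks/r_k). \tag{6}$$

Thus every weight $\omega_k$ depends on all the gradient norms. By dominated convergence, $f$ is continuous on $\mathbb R^d$.

### B. Convergence analysis with equal average gains

*1) Assumptions:* The positive results use the following two conditions.

**Assumption 1.** *$F_k(w)=R(w)-\langle b_k,w\rangle$ up to a constant, where $R\in C^2$, $\mu I\preceq\nabla^2R\preceq LI$ with $\mu>0$, and the $b_k$ are not all equal.*

This covers regularized linear and logistic regression with shared inputs and device-specific labels. The case $R(w)=\frac12\|w\|^2$ is called *mean estimation*.

**Assumption 2.** *The average gains are equal. After rescaling $\sigma$, $a_k=1$ for all $k$.*

*2) Notations:* Let $z=\nabla R(w)$, so that $\nabla F_k(w)=z-b_k$. We regard $u_k$, $f$ and $G$ as functions of $z$, with $G$ defined off $\mathcal B=\{b_1,\dots,b_K\}$. Let $S_k=\sum_{j:b_j=b_k}h_j$, and define the *pull* of the other devices at $b_k$ by

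$$\beta_k=\bar h\,\mathbb E[1/S_k]\sum_{j:b_j\ne b_k}u_j(b_k). \tag{7}$$

The prefactor equals $\pi/2$ if $b_k$ is not repeated.

*3) Convergence analysis:* We start with a property of the Rayleigh law. It is a third-cumulant inequality of a classical type [10].

**Lemma 1.** *The function $\chi$ increases from $0$ to $2$, with $\chi'>0$. Moreover, $\psi=\Gamma\circ\chi$, where $\Gamma$ is positive, strictly decreasing and strictly concave on $[0,2)$.*

*Proof.* See Appendix A. □

The next lemma takes the place of the missing convex objective.

**Lemma 2.** *Under Assumptions 1 and 2, for $z\notin\mathcal B$ and every unit vector $v$,*

$$v^{\mathsf T}DG(z)\,v\ \ge\ \frac12\sum_k\frac{\omega_k}{r_k}\big(1-\langle u_k,v\rangle^2\big), \tag{8}$$

*and the left side is strictly positive. Moreover, $\langle G(z)-G(z'),z-z'\rangle>0$ for all distinct $z,z'\notin\mathcal B$.*

*Proof.* See Appendix B. □

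**Lemma 3.** *Under Assumptions 1 and 2, there is a unique point $m$, the **fading median** of $b_1,\dots,b_K$, such that*

$$\langle G(z),z-m\rangle>0\quad\text{for all }z\notin\mathcal B\cup\{m\}. \tag{9}$$

*A point $z\notin\mathcal B$ equals $m$ if and only if $G(z)=0$, and $b_k=m$ if and only if $\|\beta_k\|\le1$. If $n>K/2$ of the $b_k$ lie within distance $\rho$ of a point $x$, then*

$$\|m-x\|\le\frac{\rho}{\sqrt{1-q^2}},\qquad q=\frac{K-n}{n-1/2}. \tag{10}$$

*Proof.* See Appendix C. □

We define $w^\circ=(\nabla R)^{-1}(m)$. It does not depend on the noise power, the learning rate or the initial model.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) Almost surely, $w^t$ converges either to $w^\circ$ or to a local optimum $w_k^*$ with $1<\|\beta_k\|\le L/\mu-1$. The first outcome has positive probability. In particular, if $L\le2\mu$, then $w^t\to w^\circ$ almost surely.*

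*(b) If $\|\beta_k\|\ne1$ for all $k$ and $\alpha$ exceeds a constant depending on the instance, then $\|w^T-w^\circ\|^2=\mathcal O(1/T)$ in probability on the event $w^t\to w^\circ$.*

*Proof.* See Appendix D. □

The main difficulty is that every $w_k^*$ is absorbing, since (2) switches off the noise there. The mean update is also generally not differentiable at these points, so the nonconvergence theorem of [13] does not apply. We use a volume argument instead, in the spirit of [14].

**Theorem 2.** *For every $L>2\mu$, there is a quadratic instance with $K=3$ satisfying Assumptions 1 and 2 in which $w^t\to w_1^*\ne w^\circ$ with positive probability.*

*Proof.* See Appendix E. □

Hence the limit is deterministic for all instances with parameters $(\mu,L)$ exactly when $L\le2\mu$.

### C. Analysis with unequal average gains

We now drop Assumption 2 and consider mean estimation, for which $L=\mu$.

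**Theorem 3.** *For every $a>1$, there is a mean estimation instance with all $a_k\in[1,a]$, and two disjoint compact sets, each of which contains all but finitely many iterates with positive probability.*

*Proof.* See Appendix F. □

**Theorem 4.** *Let $v$ be a $C^1$ vector field on a closed ball $\mathcal D\subset\mathbb R^d$, and let $\epsilon>0$. There are a mean estimation instance and $\Lambda>0$ such that*

$$\|f/\Lambda-v\|_{C^1(\mathcal D)}<\epsilon.$$

*In particular, there is an instance in which, with positive probability, the iterates eventually stay near a circle and wind around it infinitely often.*

*Proof.* See Appendix G. □

Theorem 4 is a universality statement of the kind known for competitive systems [15]. Here it is caused by fading alone. With static gains, the mean update of the same instance is a positive multiple of the gradient of the convex function $\sum_ka_k\|w-b_k\|$.

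## IV. Analytical Examples

In this section, we evaluate the limit exactly in three cases with equal average gains.

*Example 1 (majority).* Consider mean estimation with $b_1=b_2=0$ and $b_3=3e_1$. By (10), $m=0$, whereas $w^*=e_1$. Thus $F(w^t)-F(w^*)\to1/2$ almost surely, although the losses satisfy all the assumptions of [1].

*Example 2 (triangle).* If $b_1,b_2,b_3$ form a triangle with angle $\theta$ at $b_1$, then $\|\beta_1\|=\pi\cos(\theta/2)$. The fading median is $b_1$ exactly when $\theta\ge2\arccos(1/\pi)\approx142.9^\circ$. The classical threshold for the geometric median is $120^\circ$, so the two medians differ.

*Example 3 (two devices).* By symmetry, $m=(b_1+b_2)/2$, so $w^\circ=w^*$. Since $\|\beta_k\|=\pi/2$, CWA-FL converges almost surely to the true optimum whenever $L/\mu<1+\pi/2$. Here fading helps: with equal static gains, the mean update vanishes on the whole segment $z\in[b_1,b_2]$.

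## V. Conclusion

We have shown that, with equal average gains and losses that differ by linear terms, CWA-FL learns the fading median up to the sharp condition number 2. Any imbalance of the gains can make the outcome random, and unrestricted imbalance permits arbitrary dynamics. Our convergence theorem does not cover mini-batch noise or device-dependent Hessians, and we have not bounded the number of devices needed in Theorems 3 and 4.

## Appendix A: Proof of Lemma 1

Let $\mathbb E_x$ refer to the density proportional to $he^{-h^2/2-xh}$, with cumulants $\kappa_1,\kappa_2,\kappa_3$. Then $\psi=\kappa_1$, $\psi'=-\kappa_2<0$ and $\psi''=\kappa_3$. For any polynomial $P$, integration by parts gives

$$\mathbb E_x[hP'(h)]=\mathbb E_x[(h^2+xh-2)P(h)]. \tag{11}$$

Taking $P=1$ gives $\chi=2-\mathbb E_xh^2$. Hence $\chi'=\mathrm{Cov}_x(h^2,h)>0$, and $\chi\to2$ as $x\to\infty$.

Next take $P=(h-\kappa_1)^2-(\kappa_3/\kappa_2)(h-\kappa_1)-\kappa_2$, which is orthogonal to $1$ and $h$. Then (11) reads $2\kappa_2-\kappa_1\kappa_3/\kappa_2=\mathbb E_xP^2>0$. Therefore

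$$\Big(\frac{\chi'}{-\psi'}\Big)'=\Big(\frac{\kappa_1}{\kappa_2}-x\Big)'=\frac{\kappa_1\kappa_3}{\kappa_2^2}-2<0.$$

Thus $\Gamma'\circ\chi=\psi'/\chi'$ is negative and strictly decreasing. □

## Appendix B: Proof of Lemma 2

Write $\psi_k=\psi(s/r_k)$ and $\chi_k=\chi(s/r_k)$. For $j\ne k$, let $\ell_{kj}=\mathrm{Cov}_\nu(-\psi_k,\chi_j)$. This is positive because both arguments increase with $s$. Since $\chi'>0$, we have $0\le-x\psi'(x)<\psi(x)\le\bar h$. We may therefore differentiate (6) under the integral, which gives

$$r_j\frac{\partial\omega_k}{\partial r_j}=-\ell_{kj},\qquad r_k\frac{\partial\omega_k}{\partial r_k}=\mathbb E_\nu\Big[-\frac s{r_k}\psi'\Big(\frac s{r_k}\Big)\Big]+\mathrm{Cov}_\nu(\psi_k,\chi_k)\le\omega_k.$$

The weight $\omega_k$ is unchanged when all the $r_j$ are scaled together. Euler's identity then gives

$$\sum_{j\ne k}\ell_{kj}=r_k\frac{\partial\omega_k}{\partial r_k}\le\omega_k. \tag{12}$$

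Order the devices so that $r_1\le\dots\le r_K$. We claim that

$$\ell_{kj}\ge\ell_{jk}\quad\text{for }k<j,\text{ with equality only if }r_k=r_j. \tag{13}$$

Let $\Delta$ denote the increment between two independent samples from $\nu$, taken from the smaller to the larger. Then $\ell_{kj}=\frac12\mathbb E[(-\Delta\psi_k)\Delta\chi_j]$. At both samples $\chi_k\ge\chi_j$, so comparing chords of the concave function $\Gamma$ yields

$$\frac{-\Delta\psi_k}{\Delta\chi_k}\ge\frac{-\Delta\psi_j}{\Delta\chi_j},$$

strictly if $r_k<r_j$. Multiplying by $\Delta\chi_k\Delta\chi_j$ and taking expectations proves (13).

Let $c_k=\langle u_k,v\rangle$. Differentiating $G$ and grouping the terms in pairs, we obtain

$$v^{\mathsf T}DG\,v=\sum_k\frac{\omega_k}{r_k}(1-c_k^2)+\sum_{k<j}\frac{\ell_{kj}}{r_k}\Big(c_k-\frac{\ell_{jk}}{\ell_{kj}}c_j\Big)\Big(c_k-\frac{r_k}{r_j}c_j\Big). \tag{14}$$

By (13), the two numbers subtracted from $c_k$ have the same sign and modulus at most one. The product of the two brackets is negative only if $c_k$ lies between these numbers. It is therefore at least $-|c_k|(1-|c_k|)\ge-\frac12(1-c_k^2)$. Together with (12), this proves (8).

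If the right side of (8) vanishes, then all $c_k=\pm1$. Each pair term in (14) is then nonnegative, and vanishes only if $c_k=c_j$ and $r_k=r_j$, that is, $b_k=b_j$. Hence some term is positive.

Integration gives strict monotonicity along segments that avoid $\mathcal B$. Since $d\ge2$, continuity gives weak monotonicity for all pairs outside $\mathcal B$. Splitting off a short initial piece of the segment makes the inequality strict. □

## Appendix C: Proof of Lemma 3

At $z=b_k+\rho u$ with $\|u\|=1$, we have $H/\rho\le1/S_k$, and $H/\rho\to1/S_k$ as $\rho\downarrow0$. By dominated convergence, uniformly in $u$,

$$\frac{f(b_k+\rho u)}{\rho}\to u+\beta_k,\qquad G(b_k+\rho u)\to\frac{u+\beta_k}{\mathbb E[1/S_k]}. \tag{15}$$

Existence follows by Minty's argument [11]. The field $G$ is bounded. Its mollifications $G_\epsilon$ are monotone and point outward on a fixed large sphere, so they have zeros $m_\epsilon$ inside it. Passing to the limit in $\langle G_\epsilon(z),z-m_\epsilon\rangle\ge0$ along a subsequence gives a point $m$ satisfying (9) with a weak inequality. Comparing $z$ with a point between $m$ and $z$ makes it strict, by Lemma 2. Two different points cannot both satisfy (9), as is seen by taking $z$ between them.

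By monotonicity along rays, a point satisfies (9) exactly when the radial component of $G$ has a nonnegative limit at that point in every direction. Off $\mathcal B$, this means $G=0$. At $b_k$, by (15), it means $\|\beta_k\|\le1$.

Finally, integrating the derivative of $s\prod_k\varphi(s/r_k)$ over $(0,\infty)$ gives $\sum_k\mathbb E_\nu\chi_k=1$. By Lemma 1, $\bar h(1-\chi/2)\le\psi\le\bar h$. Hence $\omega_k\le\bar h$ and $\sum_k(\bar h-\omega_k)\le\bar h/2$. We now argue as for the geometric median [12]. If $z\notin\mathcal B$ and $\delta=\|z-x\|>\rho$, then

$$\langle G(z),z-x\rangle\ge\bar h\,\delta\Big[(n-\tfrac12)\sqrt{1-\rho^2/\delta^2}-(K-n)\Big].$$

If (10) failed, the right side would be positive for $z$ between $x$ and $m$ and close to $m$. This contradicts (9). □

## Appendix D: Proof of Theorem 1

*Step 1: Convergence to a point of $\mathcal B\cup\{m\}$.* Let $V(w)=R(w)-R(w^\circ)-\langle m,w-w^\circ\rangle$ and $\Theta(z)=\langle f(z),z-m\rangle$. By (9), the continuous function $\Theta$ is nonnegative and vanishes exactly on $\mathcal B\cup\{m\}$. Smoothness and (4) give

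$$\mathbb E[V(w^{t+1})\mid w^0,\dots,w^t]\le V(w^t)-\eta_t\Theta(z^t)+C\eta_t^2\big(1+V(w^t)\big). \tag{16}$$

Since $\sum\eta_t^2<\infty$, the Robbins–Siegmund theorem [16] shows that, almost surely, $V(w^t)$ converges and $\sum\eta_t\Theta(z^t)<\infty$. The iterates are therefore bounded, and the martingale $\sum\eta_t(\hat g^t-f(z^t))$ converges.

Suppose a limit point had $\Theta>0$. Every late visit to a small ball around it would be followed by a stay in the doubled ball during which $\sum\eta_t$ is bounded below. This contradicts $\sum\eta_t\Theta(z^t)<\infty$. All limit points thus lie in a finite set. The increments tend to zero, so $z^t$ converges.

By (16) and Fatou's lemma, $\mathbb E[\lim V\mid w^T]\le C(V(w^T)+\sum_{t\ge T}\eta_t^2)$. Since $w^T$ has a positive density, Markov's inequality with large $T$ shows that the limit is $w^\circ$ with positive probability.

*Step 2: Dynamics near $b_k$.* Fix $k$ and write $y=z-b_k$, $u=y/\|y\|$, $\beta=\beta_k$ and $A=\nabla^2R(w_k^*)$. Let $\sum'$ run over $j$ with $b_j\ne b_k$. Then

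$$\hat g^t=\frac{y+\|y\|\beta^t(z)}{1+\|y\|\gamma^t(z)},\qquad \beta^t(z)=\frac{\sum'h_j^tu_j(z)+n^t}{S_k^t},\qquad \gamma^t(z)=\frac{\sum'h_j^t/r_j}{S_k^t}.$$

Put $\beta^t=\beta^t(b_k)$, whose mean is $\beta$, and

$$X_t=1+\frac{\sum'h_j^t+\|n^t\|}{S_k^t},\qquad Y_t(\delta)=X_t\min\{1,\delta X_t\}.$$

Near $b_k$, the quantities $\beta^t(z)$, $D\beta^t(z)$ and $\gamma^t(z)$ are bounded by $CX_t$, and $\|\nabla\gamma^t\|\le C\gamma^t$. For small $\delta$ and $0<\|y\|\le\delta$, it follows that

$$\big\|\hat g^t-y-\|y\|\beta^t\big\|\le C\|y\|Y_t(\delta),\qquad \|D_z\hat g^t-I-\beta^tu^{\mathsf T}\|\le CY_t(\delta). \tag{17}$$

We have $\mathbb EX_t^{3/2}<\infty$, and $\mathbb EY_t(\delta)\to0$ as $\delta\to0$. Hence $\sum(\eta_tX_t)^{3/2}<\infty$ almost surely. By the three-series theorem, $\sum_t\eta_t(\xi_t-\mathbb E\xi_t)$ also converges almost surely for $\xi_t=\beta^t$, $X_t$ and $Y_t(1/i)$, $i\ge1$. Fix a realization with all these properties.

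Let $t^+$ be the first index with $\sum_{i=t}^{t^+-1}\eta_i\ge1$. Let $\Phi$ be the time-one map of the globally Lipschitz equation

$$\dot y=-A(y+\|y\|\beta). \tag{18}$$

For every $\epsilon>0$, there are $\delta$ and $T$ such that every trajectory driven by this realization satisfies

$$\|y^{t^+}-\Phi(y^t)\|\le\epsilon\|y^t\|\quad\text{whenever }t\ge T\text{ and }\|y^t\|\le\delta. \tag{19}$$

This is a rescaled form of the ODE method [17]. To prove it, note that $\|y^{i+1}-y^i\|\le C\eta_iX_i\|y^i\|$, and that $\sum\eta_iX_i\le2\mathbb EX_0$ on late windows $[t,t^+)$. The norm and total variation of $y^i$ on such a window are thus at most $C\|y^t\|$. By (17) and continuity of $\nabla^2R$,

$$y^{i+1}-y^i=-\eta_iA(y^i+\|y^i\|\beta)-\eta_i\|y^i\|A(\beta^i-\beta)+\varepsilon_i,$$

where $\|\varepsilon_i\|\le C\eta_i\|y^t\|\big(Y_i(C\delta)+o_\delta(1)X_i\big)$. By summation by parts, the partial sums of the middle term are $o(1)\|y^t\|$ as $t\to\infty$. Those of $\varepsilon_i$ are an arbitrarily small multiple of $\|y^t\|$ for small $\delta$ and large $t$. Gronwall's inequality gives (19).

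*Step 3: Convergence to $b_k$ must be fast.* Suppose $B:=\|\beta\|>1$, and let $N(y)=\|y\|+\langle\beta,y\rangle$. Along (18),

$$\dot N=-\|y\|(u+\beta)^{\mathsf T}A(u+\beta)\le-\mu\|y\|\,\|u+\beta\|^2.$$

We have $\|u+\beta\|\ge B-1$. Since $N(u)\le1+B$, we also have

$$\|u+\beta\|^2=2N(u)+B^2-1\ge(1+B)N(u).$$

Solutions of (18) decay at rate at most $L(1+B)$. Therefore, for some $c>0$,

$$N(\Phi y)\le N(y)-2c\|y\|,\qquad N(\Phi y)\le e^{-\mu(1+B)}N(y).$$

Consider any trajectory with $y^t\to0$. By (19), $N(y^{t^+})\le N(y^t)-c\|y^t\|$ for all large $t$. Thus $N$ decreases to zero along $t,t^+,t^{++},\dots$, which forces $N(y^t)\ge c\|y^t\|$. Applying (19) again gives $N(y^{t^+})\le(e^{-\mu(1+B)}+o(1))N(y^t)$. With $\tau_t=\sum_{i<t}\eta_i$, we conclude that

$$\|y^t\|\le\exp\big(-(\mu(1+B)-o(1))\tau_t\big). \tag{20}$$

*Step 4: Volume cannot shrink that fast.* Suppose also that $\mu(1+B)>L$. Let $W_t$ be the map $w^t\mapsto w^{t+1}$, and let $U$ be a fixed small ball centered at $w_k^*$. By (17), $W_t-\mathrm{id}$ is $C\eta_tX_t$-Lipschitz on $U$. Take any $T\ge1$ such that this constant is at most $1/2$ for all $t\ge T$. These maps are injective on $U$ and fix $w_k^*$.

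Let $E_T$ be the set of points of $U\setminus\{w_k^*\}$ whose trajectories from time $T$ stay in $U$ and converge to $w_k^*$. Along such a trajectory, (17) gives

$$\log\det DW_t=-\eta_t(\operatorname{tr}A+u^{\mathsf T}A\beta^t)+\varepsilon_t',$$

$$\log\frac{\|y^{t+1}\|}{\|y^t\|}=-\eta_t(u^{\mathsf T}Au+u^{\mathsf T}A\beta^t)+\varepsilon_t''.$$

For each $\delta>0$, both errors are eventually at most $C\eta_t(Y_t(\delta)+o(1)X_t)+C\eta_t^2X_t^2$ in modulus. Their partial sums are therefore $o(\tau_t)$.

On subtracting the two equations, the terms containing $\beta^t$ cancel, and $\operatorname{tr}A-u^{\mathsf T}Au\le(d-1)L$. Hence the Jacobian determinant $J_t$ of $W_{t-1}\circ\dots\circ W_T$ satisfies

$$J_t\ge\|y^t\|\exp\big(-((d-1)L+o(1))\tau_t\big). \tag{21}$$

Choose $p\in(1,d)$ with $(p-1)\mu(1+B)>(d-1)L$. By (20) and (21), $J_t\|y^t\|^{-p}\to\infty$ at every point of $E_T$. On the other hand, injectivity and a change of variables give

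$$\int_{E_T}J_t\|y^t\|^{-p}\,dw\le\int_U\|\nabla R(w)-b_k\|^{-p}\,dw<\infty.$$

By Fatou's lemma, $E_T$ has measure zero.

The set $E_T$ depends only on the randomness from round $T$ on. The iterate $w^T$ is independent of that randomness and has a density. Taking a union over $T$, we find that $\mathbb P(w^t\to w_k^*)=0$. Since $B\le1$ implies $w_k^*=w^\circ$, this proves (a).

*Step 5: Rate.* If $m\notin\mathcal B$, then $G(m)=0$ and $DG(m)$ has a positive definite symmetric part. If $m=b_k$, then $\|\beta_k\|<1$ and (15) applies. In both cases, $\Theta\ge\lambda V$ on a bounded neighborhood $U'$ of $w^\circ$, for some $\lambda>0$ independent of $\alpha$.

Fix $n$, and let $v_t$ be the expectation of $V(w^t)$ on the event that $w^n,\dots,w^t\in U'$. By (16), $v_{t+1}\le(1-\lambda\eta_t)v_t+C\eta_t^2$. Induction gives $v_t=\mathcal O(1/t)$ if $\alpha\lambda>1$. Every trajectory converging to $w^\circ$ stays in $U'$ from some round $n$ on, so Markov's inequality and strong convexity give (b). □

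## Appendix E: Proof of Theorem 2

Let $R(w)=\frac12w^{\mathsf T}Aw$ with $A=\mathrm{diag}(\mu,L,\dots,L)$. Take $b_1=0$ and $b_{2,3}=-\cos\theta\,e_1\pm\sin\theta\,e_2$. Then $\beta_1=Be_1$ with $B=\pi\cos\theta$. Choose $\theta$ so that $1<B<L/\mu-1$. By Lemma 3, $w_1^*\ne w^\circ$.

Choose $\rho>0$ with $\lambda:=\mu(1+B\sqrt{1+\rho^2})<L$, and write $y=(y_1,y_\perp)$. In the cone $\mathcal C=\{\|y_\perp\|\le\rho y_1\}$, equation (18) makes $y_1$ decay at a rate between $\mu$ and $\lambda$, while $y_\perp$ decays at rate $L$. Thus $\Phi$ maps $\mathcal C$ into a strictly narrower cone, and $e^{-L}\|y\|\le\|\Phi y\|\le e^{-\mu}\|y\|$ on $\mathcal C$.

For small $\epsilon$, (19) therefore gives $y^{t^+}\in\mathcal C$ and $\|y^{t^+}\|\le e^{-\mu/2}\|y^t\|$ whenever $t\ge T$, $y^t\in\mathcal C$ and $\|y^t\|\le\delta$. For some deterministic $\delta$ and $T\ge1$, the event (19) has positive probability. It is independent of $y^T$, which lies in $\mathcal C\cap\{\|y\|\le\delta\}$ with positive probability. On the intersection, a subsequence of $y^t$ tends to zero, and Theorem 1 gives $w^t\to w_1^*$. □

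## Appendix F: Proof of Theorem 3

For mean estimation, $z=w$. Call $x_k=a_k/r_k$ the *level* of device $k$. By (2) and (6),

$$f(w)=w-\sum_k\pi_kb_k,\qquad \pi_k=\mathbb E\frac{x_kh_k}{\sum_jx_jh_j}=\int_0^\infty\chi(x_ks)\prod_j\varphi(x_js)\,\frac{ds}{s}. \tag{22}$$

The $\pi_k$ sum to one and are smooth functions of the levels. We need a standard trapping property, cf. [17].

**Lemma 4.** *Let $q_1,\dots,q_l$ be smooth functions that are all negative at some point. Suppose that $Q=\{w:\max_iq_i(w)\le0\}$ is compact and that $\langle\nabla q_i,f\rangle>0$ on $Q\cap\{q_i=0\}$ for each $i$. Then, with positive probability, $w^t\in Q$ for all large $t$.*

*Proof.* Choose $\delta>0$ such that $\langle\nabla q_i,f\rangle\ge0$ on $Q\cap\{q_i\ge-4\delta\}$ and the open set $\{\max_iq_i<-4\delta\}$ is nonempty. The iterate $w^T$ lies in this set with positive probability. Until exit from $Q$, each increment of $q_i$ is $-\eta_t\langle\nabla q_i,f\rangle$ plus an error, which consists of a martingale difference and a Taylor remainder. For large $T$, each drift term is below $\delta$ in modulus. By (4) and the inequalities of Doob and Markov, so are all sums of consecutive errors, with conditional probability at least $1/2$. On this event no $q_i$ can rise from below $-4\delta$ to zero. □

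Place one device of gain $1$ at the origin and $n$ devices of gain $a$ at $-na\bar h\,e_1$. Let $\Omega_n(x)=\sum_k\omega_k$ at the point $w=e_1/x$, where $x>0$. With $\varsigma=\mathrm{Var}(h)$, we have $\psi(x)=\bar h-\varsigma x+\mathcal O(x^2)$. The bounds after (5) allow dominated convergence, which gives

$$\Omega_n(x)-na\bar h\ \to\ \Omega(x):=\frac{\int_0^\infty\big(\psi(sx)-a\varsigma s/\bar h\big)\varphi(sx)e^{-s}\,ds}{\int_0^\infty\varphi(sx)e^{-s}\,ds}.$$

For a standard exponential variable $s$,

$$\Omega'(0)=-\varsigma\,\mathbb Es+a\varsigma\,\mathrm{Var}(s)=(a-1)\varsigma>0.$$

Hence there are $0<\rho_1<\rho_2$ with $\Omega_n(1/\rho_1)>\Omega_n(1/\rho_2)$ for all large $n$. Choose $S$ with $\bar hS$ strictly between these two values. For large $n$, $S$ is a sum of $\lfloor S\rfloor$ equal numbers in $[1,a]$. Add devices with these gains at $\rho e_1$.

As $\rho\to\infty$, the total weight of the new devices at $\rho_ie_1$ tends to $\bar hS$, and that of the others tends to $\Omega_n(1/\rho_i)$. The two groups pull in opposite directions. For large $\rho$, the first coordinate of $f$ thus satisfies $f_1(\rho_1e_1)>0>f_1(\rho_2e_1)$.

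By (22), $f_\perp=w_\perp$. Also, $f_1<0$ to the left of all the $b_k$ and $f_1>0$ to their right. For large $\rho'$, Lemma 4 therefore applies to thin cylinders around each of the disjoint segments $[-\rho',\rho_1]e_1$ and $[\rho_2,\rho']e_1$. □

## Appendix G: Proof of Theorem 4

One group of devices will make the weights depend on $w$ in a prescribed way. A second, much more distant group will convert this dependence into the field $v$. Below, $\approx$ means that the error in $C^1(\mathcal D)$ can be made arbitrarily small. Each parameter is fixed before the next is chosen.

*Step 1: Dilates of $\chi$ generate polynomials.* The $p$-th Taylor coefficient of $\chi$ is a nonzero multiple of the $p$-th cumulant of $h$. The even moments of $h$ are integers, and the odd moments are integer multiples of $\bar h$. The $p$-th cumulant is therefore an integer polynomial in $\bar h$ with leading term $(-1)^{p-1}(p-1)!\,\bar h^p$. It is nonzero because $\pi$ is transcendental.

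The matrix $(k^p)_{1\le k,p\le P}$ is invertible. For each $p\le P$, some linear combination of $\chi(x),\dots,\chi(Px)$ thus equals $x^p+\mathcal O(x^{P+1})$ near zero. Being bounded, it has modulus at most $Cx^p$ for all $x>0$. Consequently, for every polynomial $q$ of degree less than $P$, there are coefficients $\lambda_k(\delta)$ with

$$\frac1s\sum_{k=1}^P\lambda_k(\delta)\,\chi(\delta ks)\to q(s)\quad\text{as }\delta\to0, \tag{23}$$

and the left side is bounded in modulus by $C(1+s^{P-1})$.

*Step 2: The first group.* The closed span of the functions $e^{\langle\xi,w\rangle}$ in $C^1(\mathcal D)$ contains all polynomials. Hence $v\approx\sum_{i=1}^Iv_ie^{\langle\xi_i,w\rangle}$ for some vectors $v_i$ and $\xi_i$.

By (23) and polynomial interpolation, the vectors $(\chi(\gamma i))_{i\le I}$, $\gamma>0$, span $\mathbb R^I$. We can thus choose finitely many $\gamma_l>0$ and nonzero vectors $\zeta_l$ with $\sum_l\chi(\gamma_li)\zeta_l=\xi_i$ for all $i$.

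For each $l$, place $n$ devices at $b=-n\zeta_l/\|\zeta_l\|^2$ with gain $\gamma_l\|b\|$. In $C^1(\mathcal D)$, their level is

$$x_l(w)=\gamma_l\big(1-\langle\zeta_l,w\rangle/n+\mathcal O(n^{-2})\big).$$

Let $\Psi(w,s)=\prod_l\varphi(sx_l(w))^n$. Since $d\log\varphi/d\log x=-\chi$, we have $\Psi(w,i)/\Psi(0,i)\to e^{\langle\xi_i,w\rangle}$ in $C^1(\mathcal D)$. Fixing a large $n$ gives $v\approx\sum_iv_i'\Psi(\cdot,i)$, where $v_i'=v_i/\Psi(0,i)$.

*Step 3: The levels of the second group.* Since $\chi<2$, the map $s\mapsto\Psi(\cdot,s)$ is bounded and continuous with values in $C^1(\mathcal D)$. We replace the evaluations at $s=i$ by averages over short intervals and use the density of polynomials in $L^1(e^{-s}ds)$. This gives

$$v\approx\int_0^\infty q(s)e^{-s}\Psi(\cdot,s)\,ds$$

for a vector polynomial $q$, say of degree less than $P$.

Replace $e^{-s}$ by $\varphi(s/(M\bar h))^M$ for a large $M\ge P$. This is allowed by dominated convergence, since these functions are at most $\varphi(s/(P\bar h))^P\le\min\{1,Cs^{-2P}\}$. By (23), for small $\delta$ and suitable vectors $\lambda_k$,

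$$v\approx\sum_{k=1}^P\lambda_k\int_0^\infty\chi(\delta ks)\prod_{j=1}^P\varphi(\delta js)\;\varphi\Big(\frac{s}{M\bar h}\Big)^M\,\Psi(\cdot,s)\,\frac{ds}{s}.$$

By (22), the right side is $\sum_k\lambda_k\pi_k$ for a network consisting of the first group, $P$ devices of constant levels $\delta,\dots,P\delta$, and $M$ devices of constant level $1/(M\bar h)$. Set $\lambda_k=0$ for the last $M$ devices, and then perturb all $P+M$ vectors slightly so that they are nonzero.

*Step 4: The positions of the second group.* Place each of these $P+M$ devices at $b_k=-\Lambda\lambda_k$, with gain equal to $\|b_k\|$ times its prescribed level. As $\Lambda\to\infty$, the actual levels converge in $C^1(\mathcal D)$ to the prescribed constants. By (22), $f/\Lambda\to\sum_k\lambda_k\pi_k\approx v$. This proves the first claim.

For the second claim, write $w=(w',w'')$ with $w'\in\mathbb R^2$, and let $J$ be the rotation by $90^\circ$. Take

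$$v=\big((\|w'\|^2-1)w'-Jw',\ w''\big),\qquad q_1=(\|w'\|^2-1)^2+\|w''\|^2-\theta^2,$$

with $0<\theta<1$. Then $\langle\nabla q_1,v\rangle>0$ on $\{q_1=0\}$, and $-v$ has angular velocity one on $Q=\{q_1\le0\}$. Approximate $v$ on a ball containing $Q$. For small $\epsilon$, Lemma 4 applies to $f$, and the angular velocity of $-f$ on $Q$ has a positive lower bound. On the event that the iterates stay in $Q$, the errors in the increments of the polar angle have an almost surely convergent sum, by (4). Since $\sum\eta_t=\infty$, the angle tends to infinity. □
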